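# Hemivariational Inequalities under the Sign Condition Alone: Existence, Nonexistence and Applications to Linear Elasticity

Claude

*Autonomous unpublished manuscript*

We study vector-valued hemivariational inequalities for coercive second order systems with smooth coefficients and Dirichlet data, on smooth bounded domains of dimension at least two. The sign condition alone guarantees a solution with integrable reaction for every bounded load if and only if the symbol is, at each point, a scalar quadratic form times a symmetric matrix. No positive definite elasticity tensor has this property. The counterexamples have smooth loads and smooth, position dependent superpotentials. For loads in $H^{-1}$ and dimension at least three we find the optimal exponent in the directional growth condition. For plane elasticity with a homogeneous superpotential and a bounded load we prove existence under the sign condition alone.

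*Keywords:* Hemivariational inequality; Sign condition; Directional growth condition; Nonexistence; Linear elasticity

## 1. INTRODUCTION AND FORMULATION OF THE PROBLEM

Hemivariational inequalities, due to Panagiotopoulos, describe the equilibrium of bodies subject to nonmonotone and possibly multivalued reactions, such as those of adhesives. The monograph [15] presents the theory. When the reaction grows quickly with the displacement, the energy is not locally Lipschitz, and the main task is to prove that the reaction is integrable.

For a scalar unknown, a sign condition is enough for this purpose (Rauch [17]; see also [3,18]). For vector-valued unknowns, Naniewicz [12,13] added a second, directional growth condition. The subsequent theory [11,14,15] rests on it, including the theorem of Panagiotopoulos, Bocea and Rădulescu [16] on two bonded bodies. In this article we determine, for second order systems, when this condition can be removed. We know of no earlier example showing that it is needed.

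Let $\Omega\subset\mathbb R^m$, $m\ge2$, be a bounded domain with $C^\infty$ boundary. Let $V=H^1_0(\Omega;\mathbb R^N)$, with norm $\|v\|=\|\nabla v\|_{L^2}$. We consider a form

$$a(u,v)=\sum_{i,l=1}^m\int_\Omega A^{il}(x)\partial_lu\cdot\partial_iv\,dx,\qquad A^{il}\in C^\infty(\overline\Omega;\mathbb R^{N\times N}),$$

not necessarily symmetric, such that for some $c_0>0$

$$a(v,v)\ge c_0\|v\|^2,\quad\forall v\in V.\tag{1}$$

We denote by $L:V\to V^*$ the associated operator, by $G$ its inverse, and by $A(x,\zeta)=\sum A^{il}(x)\zeta_i\zeta_l$ its symbol. From (1) we have $A(x,\zeta)\xi\cdot\xi\ge c_0|\zeta|^2|\xi|^2$. By the linear theory [2,10], for $1<p<\infty$ the operator $L$ is an isomorphism from $W^{2,p}\cap W_0^{1,p}$ onto $L^p$, and from $W^{1,p}_0$ onto $W^{-1,p}$.

For a Carathéodory function $j:\Omega\times\mathbb R^N\to\mathbb R$, let $j^0$ and $\partial j$ be Clarke's directional derivative and generalized gradient in the second variable [4]. We call $j$ *admissible* if for each $R>0$ there is $\beta(\cdot,R)\in L^1(\Omega)$ with

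$$|j(x,\xi)-j(x,\eta)|\le\beta(x,R)|\xi-\eta|\quad\text{for }|\xi|,|\eta|\le R,\tag{2}$$

and if, for a constant $k\ge0$, it satisfies the *sign condition*

$$j^0(x;\xi,-\xi)\le k|\xi|\quad\text{for all }\xi\text{ and a.e. }x.\tag{3}$$

We call $j$ *homogeneous* if it does not depend on $x$. We call it *smooth and restoring* if $j\in C^\infty(\overline\Omega\times\mathbb R^N)$, $j(x,0)=0$ and $j'(x,\xi)\cdot\xi\ge0$, where $j'=\nabla_\xi j$. Such a function is nonnegative and admissible, with $k=0$.

The additional hypothesis of [13,16] is

$$j^0(x;\xi,\eta-\xi)\le\alpha(x,R)(1+|\xi|^s)\quad\text{for all }\xi,\ |\eta|\le R,\ R>0.\tag{4}$$

Here $s<p$, $\alpha(\cdot,R)\in L^{p/(p-s)}$, and $V$ is compactly embedded in $L^p$. For $m\ge3$ this requires $s<2^*:=2m/(m-2)$.

Given a load $f\in V^*$, we consider the problem

(P) Find $u\in V$ such that $f-Lu\in\partial j(\cdot,u)$.

We use the notion of solution of [13,16].

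**Definition 1** A solution of (P) is a pair $(u,\chi)\in V\times L^1(\Omega;\mathbb R^N)$ such that

$$a(u,v)+\int_\Omega\chi\cdot v\,dx=\langle f,v\rangle,\quad\forall v\in V\cap L^\infty,\tag{5}$$

$$\chi(x)\in\partial j(x,u(x))\quad\text{for a.e. }x\in\Omega.\tag{6}$$

Our main result is the following.

**THEOREM 1** *The following assertions are equivalent.*

(i) *Problem* (P) *has a solution for every admissible $j$ and every $f\in L^\infty$.*

(ii) *Problem* (P) *has a solution for every smooth and restoring $j$ and every $f\in C_c^\infty$.*

(iii) *For each $x\in\Omega$ there are a scalar quadratic form $\ell(x,\cdot)$ and a symmetric matrix $M(x)$ such that*

$$A(x,\zeta)=\ell(x,\zeta)M(x),\quad\forall\zeta\in\mathbb R^m.\tag{7}$$

*If* (iii) *fails and $m\ge3$, the counterexample to* (ii) *can be chosen so that $j'$ has polynomial growth and* (P) *has no solution for any load in an $L^\infty$-neighborhood of $f$.*

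For general loads, nonexistence occurs for every operator as soon as $N\ge2$, even with homogeneous superpotentials. The critical exponent is $2^*$.

**THEOREM 2** (a) *Let $m\ge3$ and let $j$ be admissible. Suppose that for one $R>0$, some $C\ge0$ and some nonnegative $\alpha\in L^1(\Omega)$,*

$$j^0(x;\xi,\eta-\xi)\le\alpha(x)+C|\xi|^{2^*}\quad\text{for all }\xi\text{ and }|\eta|\le R.\tag{8}$$

*Then* (P) *has a solution for every $f\in V^*$.*

(b) *Let $m\ge2$ and $N\ge2$. There are $f\in V^*$ and a bounded, homogeneous, smooth and restoring $j$ for which* (P) *has no solution. If $m\ge3$ and $s>2^*$ is given, we can have $|j'(\xi)|\le C|\xi|^s$, so that inequality* (4) *holds with $\alpha=CR$.*

The last result shows that, in the plane, the counterexamples of Theorem 1 must in general depend on $x$.

**THEOREM 3** *Let $m=N=2$, let $a$ be symmetric, let $j$ be admissible and homogeneous, and let $f\in L^\infty$. Then* (P) *has a solution with $\chi\in L^\infty$ and $u\in W^{2,p}$ for all $p<\infty$.*

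*Remarks*

1. Nonexistence is meant in the sense of Definition 1. We make no claim about weaker notions that allow a nonintegrable reaction. When (7) fails, the case of a homogeneous $j$ together with a bounded load is left open outside the setting of Theorem 3.

2. A factorization like (7) appears in the criteria of Kresin and Maz'ya for the maximum modulus principle for linear systems (see [8]). Unbounded solutions are known for systems with discontinuous coefficients [5] and for polyharmonic equations in irregular domains [9]. In Theorem 1 all the data of the counterexamples are smooth, and we must exclude *every* solution of a nonconvex problem.

The existence results follow from Kakutani's theorem or from minimization, together with a priori bounds. For the nonexistence part of Theorem 1 we construct an unbounded $U$ with $U\cdot LU<0$ near a point. We then build a superpotential that keeps every solution close to $U$ and makes its reaction nonintegrable.

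Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\asymp$ means comparability up to such constants.

## 2. A TRUNCATION APPROACH

We begin with a vector form of a result of Brezis and Browder [3].

**LEMMA 1** *Let $(u,\chi)$ solve* (P)*, and let $w\in V$ satisfy $(\chi\cdot w)^-\in L^1$. Then $\chi\cdot w\in L^1$ and* (5) *holds for $v=w$. In particular, $\|u\|\le\|f\|_{V^*}/c_0$ if $j$ is smooth and restoring.*

*Proof* Insert $v=\min\{1,n/|w|\}w$ in (5). These functions converge to $w$ in $V$. Fatou's lemma gives $\chi\cdot w\in L^1$, and dominated convergence gives the equality. For the last assertion take $w=u$. ∎

We shall use the following closure property.

(C) If $v_n\to v$ and $t_n\to t$ a.e., $0\le t_n\le1$, $\psi_n\in t_n\partial j(\cdot,v_n)$ a.e. and $\psi_n\rightharpoonup\psi$ in $L^1$, then $\psi\in t\,\partial j(\cdot,v)$ a.e.

Indeed, the upper semicontinuity of $j^0$ gives $\limsup\psi_n\cdot\eta\le t\,j^0(\cdot;v,\eta)$ a.e., for all $\eta$. Mazur's lemma transfers this inequality to $\psi$.

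Let $j$ be admissible and $f\in V^*$. Put $\theta_R(\xi)=\min\{1,(2-|\xi|/R)^+\}$. Choose measurable sets $\Omega_n$ and numbers $K_n$ such that $|\Omega\setminus\Omega_n|\le2^{-n}$ and $\beta(\cdot,3n)\le K_n$ on $\Omega_n$. The truncated problem is

$$Lu_n+\chi_n=f,\qquad\chi_n\in\mathbf 1_{\Omega_n}\theta_n(u_n)\,\partial j(\cdot,u_n)\ \text{ a.e.}\tag{9}$$

**LEMMA 2** *Problem* (9) *has a solution $(u_n,\chi_n)\in V\times L^\infty$, and $(u_n)$ is bounded in $V$. If $(\chi_n)$ is bounded in $L^1$, then* (P) *has a solution.*

*Proof* The set $\mathcal C=\{\chi\in L^2:|\chi|\le K_n\}$ is convex, and it is compact and metrizable in the weak topology. To $\chi\in\mathcal C$ assign the set of measurable selections of $\mathbf 1_{\Omega_n}\theta_n(u)\partial j(\cdot,u)$, where $u=G(f-\chi)$. This is a nonempty convex subset of $\mathcal C$. The graph of the assignment is closed, by (C) and the compactness of $G:L^2\to L^2$. Kakutani's theorem, in the form [7], gives a fixed point, which solves (9).

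By (3) we have $\chi_n\cdot u_n\ge-k|u_n|$, so (1) bounds $\|u_n\|$. Passing to a subsequence, $u_n\to u$ weakly in $V$ and a.e.

For $R\in\mathbb N$ we have $|\theta_R(u_n)\chi_n|\le\beta(\cdot,3R)$. Along a diagonal subsequence, $\theta_R(u_n)\chi_n\rightharpoonup\psi_R$ in $L^1$ for every $R$. By (C), $\psi_R\in\theta_R(u)\partial j(\cdot,u)$. Moreover $\psi_R=\theta_R(u)\psi_{R'}$ for $R'\ge2R$. Hence $\psi_R=\theta_R(u)\chi$ for a single measurable $\chi$ satisfying (6), and $\|\chi\|_{L^1}\le\sup_n\|\chi_n\|_{L^1}$.

Suppose this supremum is finite, and let $v\in V\cap L^\infty$. Test (9) with $\theta_R(u_n)v$. Since $|\nabla[\theta_R(u_n)]|\le|\nabla u_n|/R$,

$$\Big|\sum_{i,l}\int\theta_R(u_n)A^{il}\partial_lu_n\cdot\partial_iv+\int\theta_R(u_n)\chi_n\cdot v-\langle f,\theta_R(u_n)v\rangle\Big|\le\frac CR\|v\|_{L^\infty}.$$

We have $\theta_R(u_n)v\rightharpoonup\theta_R(u)v$ in $V$ as $n\to\infty$, and $\theta_R(u)v\to v$ in $V$ as $R\to\infty$. Taking these limits in turn gives (5). ∎

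**LEMMA 3** *If* (7) *holds in $\Omega$ and $f\in L^\infty$, then $(u_n)$ is bounded in $L^\infty$.*

*Proof* We may take $M(x)=A(x,\zeta_0)$ for a fixed $\zeta_0\neq0$, and

$$\ell(x,\zeta)=\frac{\operatorname{tr}A(x,\zeta)}{\operatorname{tr}M(x)}=\sum\ell^{il}(x)\zeta_i\zeta_l,\qquad\ell^{il}=\ell^{li}.$$

Both are smooth and uniformly positive definite on $\overline\Omega$. The function $u=u_n$ belongs to $W^{2,p}$ for all $p<\infty$, and

$$Lu=-M\sum\ell^{il}\partial_{il}u+O(|\nabla u|),\qquad u\cdot Lu\le(k+\|f\|_{L^\infty})|u|.$$

Let $q=Mu\cdot u$. Since $M$ is symmetric,

$$\sum\ell^{il}\partial_{il}q\ge-2u\cdot Lu+c|\nabla u|^2-C|u||\nabla u|-C|u|^2\ge-C(q+1).$$

Also $q=0$ on $\partial\Omega$. The global bound for scalar subsolutions [6, Theorem 8.15] gives

$$\sup q\le C(\|q\|_{L^2}+1)\le C\big((\sup q)^{1/2}\|q\|_{L^1}^{1/2}+1\big).$$

The constants do not depend on $n$, and $\|q\|_{L^1}\le C\|u_n\|^2\le C$. ∎

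## 3. SINGULAR DISPLACEMENTS AND OSCILLATING SUPERPOTENTIALS

We assume that $0\in\Omega$, and write $r=|x|$ and $B_\epsilon=\{r<\epsilon\}$. Set

$$E=r^{2-m}\ \ (m\ge3),\qquad E=\log\frac{3\operatorname{diam}\Omega}{r}\ \ (m=2),\qquad\kappa=\frac{|\nabla E|}{E}.$$

Thus $\kappa=(m-2)/r$ or $\kappa=1/(rE)$, respectively. In both cases $\kappa\in L^2(\Omega)$, and Hardy's inequality reads

$$\|\kappa v\|_{L^2}\le2\|v\|,\quad\forall v\in V.\tag{10}$$

For small $\epsilon$, a suitable function of $\log E$ gives a cutoff $\varphi_\epsilon\in C_c^\infty(B_\epsilon)$ with $0\le\varphi_\epsilon\le1$, $\varphi_\epsilon=1$ near $0$, and $|\nabla\varphi_\epsilon|\le\kappa$. Approximating $v$ by $(1-\varphi_\epsilon)v$ proves two facts. First, a function $v\in H^1_{\rm loc}(\Omega\setminus\{0\})$ that vanishes near $\partial\Omega$ belongs to $V$ whenever $\kappa v,\nabla v\in L^2$. Second, if $U\in V$ has compact support and is smooth away from $0$, and $F=-LU$ pointwise, then

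$$a(U,v)=-\int_\Omega F\cdot v\,dx\quad\text{whenever }v\in V\text{ and }F\cdot v\in L^1.\tag{11}$$

We call such a $U$ a *singular displacement*, and we always write $F=-LU$.

In Lemmas 4 and 5 we suppose that (7) fails at $x=0$. Let $A_0=A(0,\cdot)$ and $L_0=-A_0(\partial)$. Linear changes of $x$ and orthogonal changes of $\xi$ do not affect our problem. After such changes, one of the following cases occurs.

*Case I.* We have $e_1\cdot A_0(\zeta)e_1=|\zeta|^2$, and $P(\zeta):=e_1\cdot A_0(\zeta)e_2$ is not a multiple of $|\zeta|^2$.

*Case II.* We have $A_0(\zeta)=|\zeta|^2M$, where $M$ is not symmetric.

To see this, suppose that $e\cdot A_0e'$ is a multiple of $e\cdot A_0e$ for all orthonormal pairs $e,e'$. Then the direction of $A_0(\zeta)^Te$ does not depend on $\zeta\ne0$. Every nonzero vector is therefore an eigenvector of $(A_0(\zeta_0)^T)^{-1}A_0(\zeta)^T$, so $A_0(\zeta)$ is a scalar multiple of $A_0(\zeta_0)$. This leads to Case II.

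In Case I there is a homogeneous quadratic polynomial $h$ with $\Delta h=0$ and $P(\partial)h=1$. For a scalar function $S$ and $\tau\in\{1/2,1/3\}$ define

$$U[S]=\big(P(\partial)(hS)-\tau S\big)e_1-\Delta(hS)\,e_2=(1-\tau)Se_1+Z[S].$$

The components of $Z[S]$ are linear combinations of terms $x_i\partial_lS$ and $x_ix_{i'}\partial_{ll'}S$, with coefficients independent of $\tau$. The point of this definition is the cancellation

$$e_1\cdot L_0U[S]=\tau\Delta S.$$

Suppose that $S>0$ and $|\nabla^iS|\le Cr^{1-i}|\nabla S|$ for $1\le i\le4$. Since

$$|(L-L_0)U|\le C(r|\nabla^2U|+|\nabla U|),\tag{12}$$

the function $U=U[S]$ satisfies, near $0$,

$$\begin{gathered}|Z[S]|\le Cr|\nabla S|,\qquad|\nabla U|\le C|\nabla S|,\qquad|F|\le C|\nabla S|/r,\\ F\cdot U=-\tau(1-\tau)S\Delta S+O\big(|\nabla S|^2+S|\nabla S|\big).\end{gathered}\tag{13}$$

**LEMMA 4** *In Case II, and in Case I if $m\ge3$, there are $\gamma\in(0,1/2)$ and a singular displacement $U$ such that, near $0$,*

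$$|U|\asymp E^\gamma,\quad|\nabla U|\le C\kappa|U|,\quad|F|\le C\kappa^2|U|,\quad F\cdot U\ge c\kappa^2|U|^2.\tag{14}$$

*Moreover, $|U(x_n)\cdot e_2|\le|U(x_n)|/2$ along some sequence $x_n\to0$.*

*Proof* Since $\kappa E^\gamma\in L^2$ for $\gamma<1/2$, it suffices to construct $U$ near $0$ and multiply it by a cutoff.

In Case I take $U=U[S]$ with $S=E^\gamma$ and $\tau=1/2$. Then $|\nabla S|=\gamma\kappa S$ and $\Delta S=-\gamma(1-\gamma)\kappa^2S$. The constants in (13) are independent of $\gamma$, so $|Z[S]|\le C\gamma S$ and

$$F\cdot U\ge\kappa^2S^2\Big(\tfrac14\gamma(1-\gamma)-C\gamma^2-C\gamma/\kappa\Big).$$

All the assertions follow for small $\gamma$ and small $r$.

In Case II choose $d_1,d_2$, orthonormal for the symmetric part of $M$, such that $d_2\cdot Md_1=-d_1\cdot Md_2=2\delta>0$. After a rotation, $d_1$ is parallel to $e_1$. The curve $W(t)=d_1\cos t+d_2\sin t$ satisfies $W\cdot MW=1$ and $W\cdot MW'=-2\delta$. Take $U=E^\gamma W(\delta\log E)$. Since $E$ is harmonic,

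$$\Delta U=\kappa^2E^\gamma\big[(\gamma^2-\gamma-\delta^2)W+(2\gamma-1)\delta W'\big].$$

Consequently

$$-L_0U\cdot U=\kappa^2E^{2\gamma}\big[(1-4\gamma)\delta^2-\gamma(1-\gamma)\big].$$

The bracket is positive for small $\gamma$, and the error (12) is $O(\kappa E^\gamma)$. This proves (14). Finally, choose $x_n$ with $\delta\log E(x_n)\in2\pi\mathbb N$. ∎

**LEMMA 5** *In Case I with $m=2$, put $S=\log E$. There is a singular displacement $U$ such that, near $0$,*

$$|U|\asymp S,\quad|\nabla U|\le C\kappa,\quad0<F\cdot U\le CS\kappa^2,\quad|F|\le C_0E\kappa^2,\tag{15}$$

*and $F$ is not integrable in any neighborhood of $0$.*

*Proof* Take $U=U[S]$ near $0$ and cut it off. We have $|\nabla S|=\kappa$ and $\Delta S=-\kappa^2$, so (13) gives (15) for both values of $\tau$. Also $\kappa S\in L^2$, so $U\in V$.

For $i\ge1$ we have $\nabla^iS=E^{-1}\nabla^iE+O(E^{-2}r^{-i})$. Hence

$$F=-E^{-1}L_0U[E]+O(\kappa^2).$$

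The function $L_0U[E]$ is homogeneous of degree $-2$, and $\int_0dr/(rE)=\infty$. It therefore suffices to show that $L_0U[E]\not\equiv0$ for one of the two values of $\tau$.

Otherwise $Z=Z[E]$ satisfies $L_0Z=0$ in $\mathbb R^2\setminus\{0\}$. This function is homogeneous of degree $0$. Use Caccioppoli's inequality

$$\int|\nabla(\eta Z)|^2\le C\int|Z|^2|\nabla\eta|^2$$

with $\eta=\eta_0(n^{-1}\log r)$, where $\eta_0\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. The right side is $O(1/n)$, so $Z$ is constant. But $Z\cdot e_2=4h/r^2$ is not constant, because $h$ is harmonic and nonzero. ∎

We next construct superpotentials whose reactions are large in $L^1$ but produce almost no displacement. They are "wiggly" energies of the kind used, for a different purpose, in [1].

Let $N\ge2$, and fix $\vartheta\in C^\infty(\mathbb R^N)$ with $\vartheta(\xi)=\xi_2/|\xi|$ for $|\xi|\ge1$. Write $\vartheta'=\nabla_\xi\vartheta$. We call $u\in W^{1,1}(\Omega;\mathbb R^N)$ *nondegenerate* if

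$$\partial_1[\vartheta(u)]\neq0\quad\text{a.e. on }\{|u|\ge1,\ \vartheta'(u)\ne0\}.$$

Put $\Theta(R)=\{\xi:\ 1.8R\le|\xi|\le2.2R,\ |\xi_2|\le1.2R\}$.

**LEMMA 6** *Let $R_1\ge1$, $R_{n+1}\ge4R_n$ and $\Lambda_n>0$. Let $\mathcal K_n$ be sets such that either*

(a) *each $\mathcal K_n$ is bounded in $V$, or*

(b) *each $\mathcal K_n$ is compact in $W^{1,1}$ and consists of nondegenerate maps.*

*Then there is a bounded, smooth and restoring function $\omega=\sum_{n\ge1}\omega_n$, homogeneous in case* (b)*, with the following properties. The gradient $\omega_n'$ is supported in $\{R_n<|\xi|<4R_n\}$, and $|\omega_n'|\le2\Lambda_n$. For $u\in\mathcal K_n$, the function $\chi_n=\omega_n'(\cdot,u)$ satisfies*

$$\|G\chi_n\|_{C^1(\overline\Omega)}\le2^{-n-1},\tag{16}$$

$$\int_\Omega|\chi_n|\,dx\ge\tfrac15\Lambda_n\big|\{u\in\Theta(R_n)\}\big|-2^{-n}.\tag{17}$$

*Proof* Take $\rho_0\in C_c^\infty((1,4);[0,1])$ equal to $1$ on $[3/2,5/2]$. Take $\rho_1$ with $\rho_1(0)=0$, $\rho_1'\in C_c^\infty(1,4)$ and $\rho_1'\ge|\rho_0'|$. Fix $n$ and write $R=R_n$, $\Lambda=\Lambda_n$. Let $\sigma=1$ in case (a) and $\sigma=0$ in case (b). For large $T$ set

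$$\omega_n(x,\xi)=\frac{\Lambda R}{T}\Big[\rho_1\Big(\frac{|\xi|}R\Big)+\rho_0\Big(\frac{|\xi|}R\Big)\sin\big(T\vartheta(\xi)+\sigma T^2x_1\big)\Big].$$

This function is restoring, because $\vartheta$ is constant along rays outside the unit ball. Its gradient is

$$\omega_n'=\Lambda X(\xi)\cos\big(T\vartheta(\xi)+\sigma T^2x_1\big)+O(\Lambda/T),\qquad X(\xi)=R\rho_0(|\xi|/R)\vartheta'(\xi).$$

Since $|\vartheta'|=|\xi|^{-1}(1-\xi_2^2/|\xi|^2)^{1/2}$ for $|\xi|\ge1$, we have $|X|\le1$ everywhere and $|X|\ge1/3$ on $\Theta(R)$.

We claim that, as $T\to\infty$, uniformly for $u\in\mathcal K_n$,

$$\|G\chi_n\|_{C^1}\to0,\qquad\int|\chi_n|-\frac2\pi\Lambda\int|X(u)|\to0.\tag{18}$$

Let $T_i\to\infty$ and $u_i\in\mathcal K_n$. Along a subsequence, $u_i\to u$ a.e., and in case (b) also in $W^{1,1}$ with $u\in\mathcal K_n$. Write the phase as $\lambda_i\phi_i$, where

$$\lambda_i=T_i^2,\ \ \phi_i=x_1+\vartheta(u_i)/T_i\ \text{ in case (a)},\qquad\lambda_i=T_i,\ \ \phi_i=\vartheta(u_i)\ \text{ in case (b)}.$$

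In both cases $\phi_i\to\phi$ in $W^{1,1}$, and $\partial_1\phi\ne0$ a.e. on $\{X(u)\ne0\}$.

Let $Y$ be a primitive of $\cos t$ or of $|\cos t|-2/\pi$. It is bounded, so

$$Y'(\lambda_i\phi_i)\,\partial_1\phi_i=\lambda_i^{-1}\partial_1[Y(\lambda_i\phi_i)]\to0\quad\text{in distributions}.$$

Every weak* limit of $Y'(\lambda_i\phi_i)$ therefore vanishes a.e. on $\{X(u)\ne0\}$. The first choice of $Y$ shows that the reactions tend weakly* to $0$ in $L^\infty$. Since $G:L^p\to C^1(\overline\Omega)$ is compact for $p>m$, this gives the first limit in (18). The second choice of $Y$ gives the second limit.

As $2/(3\pi)>1/5$, we can fix $T$ so large that (16) and (17) hold, $|\omega_n'|\le2\Lambda_n$ and $\omega_n\le2^{-n}$. The sum $\sum\omega_n$ is locally finite in $\xi$, hence smooth. ∎

## 4. PROOF OF THEOREM 1

Assume (iii). By Lemma 3 and (2), the reactions $\chi_n$ in (9) are bounded in $L^1$, so Lemma 2 gives (i). Clearly (i) implies (ii).

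Now suppose that (7) fails at some point, which we take as the origin. We shall disprove (ii). Fix a smooth nondecreasing function $\rho$ with $\rho=0$ on $(-\infty,1/4]$ and $\rho=1$ on $[1/2,\infty)$. Put $\Psi(t)=\int_0^t\rho$.

**Step 1: The cases covered by Lemma 4.** Near $0$ we have $F\cdot U\ge c_1|F||U|>0$ for some $c_1>0$. Choose $\epsilon$ so small that this inequality, (14) and $c_1|U|\ge2$ hold in $B_\epsilon$. With $\varphi=\varphi_\epsilon$, define

$$j_1(x,\xi)=\varphi\,(F\cdot U)\,\Psi\Big(\frac{F\cdot\xi}{F\cdot U}\Big),\qquad j_1(0,\xi)=0,\qquad f_0=(\varphi-1)F\in C_c^\infty.$$

The function $j_1$ vanishes for $|\xi|\le c_1|U(x)|/4$. Since $|U(x)|\to\infty$ as $x\to0$, it is smooth also at $x=0$. It is restoring and convex in $\xi$, and

$$|j_1'|\le\varphi|F|,\qquad j_1'(x,\xi)=\varphi F\quad\text{if }|\xi-U(x)|\le1.\tag{19}$$

By (10) and (14), $F\in L^1$ and $\int|F||v|\le C\|v\|$ for $v\in V$. Hence (11) gives $LU+\varphi F=f_0$ in $V^*$.

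Let $R_n=|U(x_n)|/2$. After passing to a subsequence, $R_1\ge10$ and $R_{n+1}\ge4R_n$. By (14), there is $c>0$ such that the balls $D_n=B(x_n,c|x_n|)$ lie in $\Omega$ and

$$|U-U(x_n)|\le R_n/10\quad\text{on }D_n.$$

Choose $\delta>0$ such that $\|f_1\|_{L^\infty}\le\delta$ implies $\|Gf_1\|_{L^\infty}\le1/2$. By Lemma 1, there is a ball $\mathcal K\subset V$ that contains the displacement of every solution, for all such loads $f_0+f_1$ and all smooth and restoring superpotentials. Apply Lemma 6(a) with $\mathcal K_n=\mathcal K$ and $\Lambda_n=1/|D_n|$, and put

$$j=j_1+\omega.$$

Suppose that $(u,\chi)$ solves (P) for this $j$ and $f=f_0+f_1$, where $\|f_1\|_{L^\infty}\le\delta$. Then

$$\chi=j_1'(\cdot,u)+\sum\chi_n,\qquad\chi_n=\omega_n'(\cdot,u).$$

The sets $\{\chi_n\ne0\}$ are disjoint and $\chi,F\in L^1$. Therefore

$$\sum\|\chi_n\|_{L^1}<\infty.\tag{20}$$

By (16), the function $w=Gf_1-\sum G\chi_n$ belongs to $V$ and satisfies $|w|\le1$. Put $\tilde u=U+w$. By (19), $j_1'(\cdot,\tilde u)=\varphi F$. Subtracting the equations for $u$ and $\tilde u$, we obtain

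$$a(u-\tilde u,v)+\int\big(j_1'(x,u)-j_1'(x,\tilde u)\big)\cdot v\,dx=0$$

for $v\in V\cap L^\infty$. By (19) and density, this holds for all $v\in V$. Taking $v=u-\tilde u$ and using convexity gives $u=\tilde u$.

It follows that $|u-U(x_n)|\le R_n/5$ on $D_n$, so $u\in\Theta(R_n)$ there. Now (17) gives $\|\chi_n\|_{L^1}\ge1/5-2^{-n}$, which contradicts (20).

If $m\ge3$, then $|U|$ is comparable to a negative power of $r$ near $0$. Hence $\Lambda_n$ is bounded by a constant times a fixed power of $R_n$, and $|F|$ by a constant times a fixed power of $|U|$. Since $|U|\le C|\xi|$ wherever $j_1'\ne0$, the gradient $j'$ has polynomial growth. This proves the last assertion of the theorem.

**Step 2: Case I in the plane; construction of $j$.** Let $U$ be given by Lemma 5. We work in a punctured disc where (15) holds and $S\ge1$. For $\xi\in\mathbb R^N$ write

$$\xi=zU+\xi_\perp,\quad\xi_\perp\cdot U=0,\qquad y=E\xi_\perp/z\quad(z>0).$$

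Put $b=F/(E\kappa^2)$, so that $|b|\le C_0$. For a constant $\Lambda\ge C_0$ let

$$H(x,y)=\kappa^2\Big[\Lambda+\Lambda\log(1+|y|^2)+\frac{b\cdot y}{(1+|y|^2)^{1/2}}\Big]\ge0.$$

With $\varphi=\varphi_\epsilon$, define

$$j(x,\xi)=\varphi^2\big[(F\cdot U)\Psi(z)+\rho(z)H(x,y)\big],\qquad f=(\varphi^2-1)F\in C_c^\infty,$$

where $j=0$ if $z\le1/4$ or $x=0$. We shall choose first $\Lambda$ large and then $\epsilon$ small. No constant below depends on $\epsilon$, and only $C_\Lambda$ depends on $\Lambda$.

As in Step 1, $j$ is smooth because it vanishes for $|\xi|\le|U(x)|/4$. It is restoring because $y$ is constant along rays. Differentiating at $z=1$, $y=0$ gives

$$j'(x,U(x))=\varphi^2F.\tag{21}$$

Let $w=\xi-U$, so that $|w|^2=(z-1)^2|U|^2+|\xi_\perp|^2$. The derivatives of $z$ and $y$ in the direction $w$ are $z-1$ and $y/z$. Let $\Pi$ be the projection onto the closed ball of radius $1/E$ centered at $0$. Since $\rho(z)(z-1)\ge z-1$, we obtain

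$$j'(x,\xi)\cdot w\ge\varphi^2\big[F\cdot\big((z-1)U+\Pi\xi_\perp\big)+Q\big],\tag{22}$$

where

$$Q=\rho'(z)(z-1)H+\frac{\rho(z)}z\,y\cdot\nabla_yH-F\cdot\Pi\xi_\perp.$$

The first two terms of $Q$ are read as zero for $z\le1/4$. We claim that, for all large $\Lambda$,

$$Q\ge\frac\Lambda4\kappa^2\,\mathbf 1_{\{E|\xi_\perp|>1\}}-\frac{C_\Lambda}S\kappa^2|w|^2.\tag{23}$$

To prove this we use $|F\cdot\Pi\xi_\perp|\le C_0\kappa^2$ and

$$y\cdot\nabla_yH=\kappa^2\Big[\frac{2\Lambda|y|^2}{1+|y|^2}+\frac{b\cdot y}{(1+|y|^2)^{3/2}}\Big].$$

There are three possibilities.

1. Let $|z-1|\ge1/2$. Then $|w|\ge cS\ge c$. If $z\ge1/4$, then $|y|\le4E|w|$, so $\log(1+|y|^2)\le C(S+|w|)\le C|w|$. Hence
$$|Q|+\Lambda\kappa^2\le C_\Lambda\kappa^2|w|\le C_\Lambda S^{-1}\kappa^2|w|^2.$$

2. Let $|z-1|<1/2$ and $E|\xi_\perp|>1$. Then $\rho(z)=1$, $\rho'(z)=0$ and $|y|>2/3$. Hence
$$Q\ge\kappa^2\big(\tfrac{16}{39}\Lambda-3C_0\big)\ge\tfrac14\Lambda\kappa^2.$$

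3. Let $|z-1|<1/2$ and $E|\xi_\perp|\le1$. Then $|y|\le2$ and $F\cdot\Pi\xi_\perp=\kappa^2z\,b\cdot y$. Hence
$$Q\ge\kappa^2\big[\tfrac14\Lambda|y|^2-C|y|(|y|+|z-1|)\big]\ge-\kappa^2(z-1)^2\ge-CS^{-2}\kappa^2|w|^2.$$

This proves (23).

**Step 3: Case I in the plane; nonexistence.** Suppose that $(u,\chi)$ solves (P). We use the preceding notation with $\xi=u(x)$, so that $w=u-U\in V$. On $B_\epsilon$ put

$$g=u_\perp-\Pi u_\perp,\qquad\Sigma=\{x\in B_\epsilon:\ E|u_\perp|>1\}.$$

We have $u_\perp=w_\perp$, and $g$ is a Lipschitz function of $(w_\perp,1/E)$ that vanishes outside $\Sigma$. By (15) and $|\nabla(1/E)|\le\kappa$,

$$|g|\le|w|\mathbf 1_\Sigma,\qquad|\nabla g|\le C(|\nabla w|+\kappa|w|+\kappa)\mathbf 1_\Sigma.$$

Thus $\varphi^2g\in V$. Using (10) and Young's inequality,

$$|a(U,\varphi^2g)|\le C\int_\Sigma\varphi\kappa\,(|\nabla w|+\kappa|w|+\varphi\kappa)\le\frac{c_0}2\|w\|^2+C_1\int_\Sigma\varphi^2\kappa^2.\tag{24}$$

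Next, $w-g=(z-1)U+\Pi u_\perp$. By (15),

$$|F\cdot(w-g)|\le C\kappa^2(|w|+1)\in L^1(B_\epsilon).$$

Therefore (22) and (23) show that $(\chi\cdot w)^-\in L^1$, and Lemma 1 applies. By (11), $\langle f,w\rangle=a(U,(1-\varphi^2)w)$, so

$$a(w,w)+a(U,\varphi^2w)+\int\chi\cdot w=0.$$

Again by (11), $a(U,\varphi^2(w-g))=-\int\varphi^2F\cdot(w-g)$. This cancels the first term on the right of (22). Hence

$$a(w,w)+a(U,\varphi^2g)+\frac\Lambda4\int_\Sigma\varphi^2\kappa^2\le4C_\Lambda\Big(\sup_{B_\epsilon}S^{-1}\Big)\|w\|^2.$$

Fix $\Lambda\ge4C_1$ large enough for (23). Then fix $\epsilon$ so that the coefficient on the right is less than $c_0/2$. These choices do not depend on $u$. By (1) and (24), $w=0$.

Now (21) gives $\chi=\varphi^2F$, which is not integrable by Lemma 5. This contradiction proves Theorem 1. ∎

## 5. PROOF OF THEOREM 2

(a) Let $\psi\in\partial j(x,\xi)$. Taking the supremum of $\psi\cdot(\eta-\xi)$ over $|\eta|\le R$, we get from (8)

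$$R|\psi|\le\psi\cdot\xi+\alpha(x)+C|\xi|^{2^*}.$$

The solutions of (9) therefore satisfy

$$R\|\chi_n\|_{L^1}\le\langle f,u_n\rangle-a(u_n,u_n)+\|\alpha\|_{L^1}+C\int|u_n|^{2^*}.$$

The right side is bounded by Sobolev's inequality, and Lemma 2 applies.

(b) Put $S=r^{-m/s}$ if $m\ge3$, where $s>2^*$, and $S=\log E$ if $m=2$. Then $v_0=\varphi_\epsilon Se_1\in V$. Let $\mathcal W_n$ be the closure in $W^{1,1}$ of

$$\{w\in V:\ Lw\in L^1,\ \|Lw\|_{L^1}\le n\}.$$

This set is compact, because $L^1$ embeds compactly in $W^{-1,p}$ for $1<p<m/(m-1)$. Let $\mathcal X$ be the Banach space of scalar functions in $C^1(\overline\Omega)$ that vanish on $\partial\Omega$.

We first find $g\in\mathcal X$ such that every element of every set

$$\mathcal K_n=v_0+ge_2+\mathcal W_n$$

is nondegenerate. For $u\in W^{1,1}$ let

$$Y_n(u)=\{|u|\ge1,\ |\vartheta'(u)|\ge1/n\},\qquad Z_n(u)=Y_n(u)\cap\{\vartheta'(u)\cdot\partial_1u=0\}.$$

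These sets are defined by closed conditions. By Fatou's lemma, $u\mapsto|Z_n(u)|$ is upper semicontinuous on $W^{1,1}$. By compactness, the set

$$\mathcal O_n=\{g\in\mathcal X:\ |Z_n(v_0+ge_2+w)|<1/n\ \text{ for all }w\in\mathcal W_n\}$$

is open.

To see that it is dense, fix $g\in\mathcal X$ and take $d\in\mathcal X$, positive in $\Omega$ and of small norm. The functions $g_i=g+i^{-1}d\sin(ix_1)$ are all close to $g$. Suppose that none of them belongs to $\mathcal O_n$. Then there are $w_i\in\mathcal W_n$ such that $u_i=v_0+g_ie_2+w_i$ satisfies $|Z_n(u_i)|\ge1/n$.

Along a subsequence, $w_i\to w$ and $\nabla w_i\to\nabla w$ a.e. Put $u=v_0+ge_2+w$. Almost everywhere,

$$\vartheta'(u_i)\cdot\partial_1u_i=\vartheta'(u)\cdot\partial_1u+d\,(\vartheta'(u)\cdot e_2)\cos(ix_1)+o(1).$$

On $Y_n(u)$ we have $\vartheta'(u)\cdot e_2=|u||\vartheta'(u)|^2>0$. Almost every point outside $Y_n(u)$ is eventually outside $Y_n(u_i)$. Hence there is a measurable function $q$ on $Y_n(u)$ such that, for every $\delta>0$,

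$$\limsup_i|Z_n(u_i)|\le\limsup_i\big|\{x\in Y_n(u):|\cos(ix_1)-q(x)|\le\delta\}\big|\le C\sqrt\delta.$$

For the last inequality, approximate $q$ within $\delta$ by a simple function on $\{|q|\le1+\delta\}$. Then use the weak* convergence of rapidly oscillating periodic functions to their means. For small $\delta$ this is a contradiction, so $\mathcal O_n$ is dense.

By Baire's theorem there is $g\in\bigcap\mathcal O_n$. Both $\mathcal W_n$ and $Z_n(u)$ increase with $n$. Therefore $|Z_l(u)|=0$ for all $l$ and all $u\in\bigcup\mathcal K_n$, which is the required nondegeneracy.

Let $R_n=4^n$ and let $D_n$ be the annulus $\{|S-2R_n|<R_n/10\}$. Apply Lemma 6(b) with $\Lambda_n=1/|D_n|$, and set

$$j=\omega,\qquad f=L(v_0+ge_2).$$

For $m\ge3$ we have $\Lambda_n=CR_n^s$, so $|j'(\xi)|\le C|\xi|^s$.

Suppose that $(u,\chi)$ solves (P). With $\chi_n=\omega_n'(u)$ we have $\sum\|\chi_n\|_{L^1}=\|\chi\|_{L^1}<\infty$. The function $w=u-v_0-ge_2$ satisfies $Lw=-\chi$, so $u\in\mathcal K_n$ for all large $n$. By (16), and since every $\chi_n$ is bounded, the series $w=-\sum G\chi_n$ converges in $C^1(\overline\Omega)$. Thus $u-v_0$ is bounded.

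It follows that $u\in\Theta(R_n)$ on $D_n$ for large $n$. Then (17) gives $\|\chi_n\|_{L^1}\ge1/5-2^{-n}$, a contradiction. ∎

## 6. PROOF OF THEOREM 3

The proof uses Morrey's comparison method [10] and hole filling [19]. The additional ingredient is an extension lemma whose constant does not depend on the superpotential.

**LEMMA 7** *Let $J:\mathbb R^2\to[0,\infty)$ be continuous and nondecreasing along each ray from the origin. Every $\gamma\in H^1(\partial B_1;\mathbb R^2)$ is the trace of some $v\in H^1(B_1;\mathbb R^2)$ such that*

$$\int_{B_1}|\nabla v|^2\le C\int_{\partial B_1}|\gamma'|^2,\qquad\int_{B_1}J(v)\le C\int_{\partial B_1}J(\gamma),$$

*where $C$ is an absolute constant.*

*Proof* We identify $\mathbb R^2$ with $\mathbb C$ and use polar coordinates $(r,t)$. Let $\lambda=\int|\gamma'|$ and $\mu=\min|\gamma|$. If $\mu\le\lambda$, then $|\gamma|\le2\lambda$, and $v=r\gamma(t)$ has the required properties.

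If $\mu>\lambda$, the argument of $\gamma$ has total variation less than $1$. Hence $\gamma=|\gamma|e^{i\phi}$ with $\phi$ periodic, $\mu|\phi'|\le|\gamma'|$ and $0\le|\gamma|-\mu\le\lambda$. Let $t_0$ be a minimum point of $\phi$, and let $t_1\in[t_0+2\pi,t_0+4\pi]$ be a maximum point. Let $\sigma$ be the affine function with $\sigma(2/3)=t_0$ and $\sigma(1/3)=t_1$. Define

$$v=\begin{cases}\big(\mu+(3r-2)(|\gamma(t)|-\mu)\big)e^{i\phi(t)},&2/3\le r\le1,\\ \mu\exp\big(i\max\{\phi(t),\phi(\sigma(r))\}\big),&1/3\le r\le2/3,\\ \mu e^{i\phi(\sigma(r))},&r\le1/3.\end{cases}$$

The pieces match on the two circles, and

$$|\nabla v|\le C\big(\lambda+|\gamma'(t)|+|\gamma'(\sigma(r))|\big).$$

Each value of $v$ lies on the segment from $0$ to $\gamma(t)$ or on the segment from $0$ to $\gamma(\sigma(r))$. Therefore $J(v)\le J(\gamma(t))+J(\gamma(\sigma(r)))$. Since $6\pi\le|\sigma'|\le12\pi$, integration gives both estimates. ∎

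By (3), the function $J(\xi)=j(\xi)-j(0)+k|\xi|$ is nonnegative and nondecreasing along rays. The functional

$$I(v)=\tfrac12a(v,v)+\int_\Omega\big(J(v)-k|v|-f\cdot v\big)dx$$

is coercive and, by Fatou's lemma, weakly sequentially lower semicontinuous on $V$. Let $u$ be a minimizer, extended by zero outside $\Omega$. For $x\in\Omega$ put

$$\Phi(t)=\int_{B(x,t)}\big(|\nabla u|^2+J(u)\big).$$

Let $v\in V$ agree with $u$ outside $B(x,t)$, and put $w=u-v$. Then $a(u,u)-a(v,v)=a(w,w)+2a(v,w)$ and $\|w\|_{L^1}\le Ct^2\|w\|$. From $I(u)\le I(v)$, (1) and Young's inequality we obtain

$$\Phi(t)\le C\int_{B(x,t)}\big(|\nabla v|^2+J(v)\big)+Ct^4.\tag{25}$$

We claim that for all small $t$, uniformly in $x$,

$$\Phi(t)\le C\big(\Phi(6t)-\Phi(t)\big)+Ct^4.\tag{26}$$

Suppose first that $B(x,2t)\subset\Omega$. For a.e. $t'\in(t,2t)$, use in (25) the rescaled extension of $u|_{\partial B(x,t')}$ given by Lemma 7. This yields $\Phi(t)\le Ct\,\Phi'(t')+Ct^4$. Averaging over $t'$ gives (26).

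Otherwise $B(x,6t)$ contains a disc of radius $2t$ lying outside $\Omega$. Then $u$ vanishes on a fixed proportion of the annulus $B(x,6t)\setminus B(x,t)$, and Poincaré's inequality holds for $u$ there. Apply (25) on $B(x,6t)$ with $v=\eta u$, where $0\le\eta\le1$, $\eta=0$ on $B(x,t)$, $\eta=1$ outside $B(x,6t)$ and $|\nabla\eta|\le1/t$. Since $J(\eta u)\le J(u)$, we again get (26).

By (26), $\Phi(t)\le\theta\,\Phi(6t)+t^4$ with a fixed $\theta<1$. Iteration gives $\Phi(t)\le Ct^{2\delta}$ for some $\delta>0$. By Morrey's Dirichlet growth theorem [10], $u$ is Hölder continuous on $\overline\Omega$, hence bounded.

Let $v\in V\cap L^\infty$. Since $j$ is Lipschitz on bounded sets, minimality and Fatou's lemma give

$$\int f\cdot v-a(u,v)\le\int j^0(u;v)\le C\|v\|_{L^1}.$$

The left side therefore equals $\int\chi\cdot v$ for some $\chi\in L^\infty$, which is (5). Taking $v=\psi\eta$, with $\eta\in\mathbb R^2$ and $0\le\psi\in C_c^\infty(\Omega)$, gives (6). Finally, $u=G(f-\chi)\in W^{2,p}$ for all $p<\infty$. ∎

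## 7. APPLICATION: ADHESIVELY BONDED ELASTIC SHEETS

Let $N=m$ and consider the form of linear elasticity

$$a(u,v)=\int_\Omega\mathsf C(x)\varepsilon(u):\varepsilon(v)\,dx,\qquad\varepsilon(u)=\tfrac12(\nabla u+\nabla u^T).$$

The tensor $\mathsf C$ is smooth on $\overline\Omega$, symmetric, and positive definite on symmetric matrices. The material may be anisotropic and inhomogeneous. Korn's inequality gives (1).

**LEMMA 8** *For this form,* (7) *fails at every point.*

*Proof* Fix $x$. Write $[X,Y]=\mathsf C(x)X:Y$, and let $\odot$ denote the symmetrized tensor product. If (7) holds, then

$$[\xi\odot\zeta,\eta\odot\zeta]=\ell(\zeta)\,\eta\cdot M\xi,$$

and we may take $\ell$ and $M$ positive definite. Choose $d_1,d_2$ with $d_1\cdot Md_2=0$ and $\ell(d_1)=\ell(d_2)=1$. Put $X_{il}=d_i\odot d_l$. Taking $\xi=\eta$ and $\zeta$ among $d_1,d_2$ gives

$$[X_{11},X_{11}]=[X_{12},X_{12}]=[X_{22},X_{22}].$$

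Next take $\xi=d_1$, $\eta=d_2$ and $\zeta=d_1+td_2$. The coefficient of $t$ gives $[X_{11},X_{22}]=-[X_{12},X_{12}]$. Hence $[X_{11}+X_{22},X_{11}+X_{22}]=0$, which contradicts positive definiteness. ∎

By Theorem 1, every such elastic body admits a smooth restoring reaction law and a smooth load for which no equilibrium with integrable reaction exists. In three dimensions the law can have polynomial growth, and the failure persists under small bounded changes of the load.

Consider finally two identical elastic sheets that occupy $\Omega\subset\mathbb R^2$, are fixed along $\partial\Omega$, and are glued face to face. They carry in-plane loads $f_1,f_2$, and the adhesive reacts to the relative displacement $u_1-u_2$. An equilibrium is a triple $(u_1,u_2,\chi)\in V\times V\times L^1$ such that $\chi\in\partial j(\cdot,u_1-u_2)$ a.e. and

$$a(u_1,v_1)+a(u_2,v_2)+\int_\Omega\chi\cdot(v_1-v_2)\,dx=\langle f_1,v_1\rangle+\langle f_2,v_2\rangle,\quad\forall v_1,v_2\in V\cap L^\infty.\tag{27}$$

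This is the double problem of [16] with $B_1=B_2=0$ and constant operators $C_1,C_2$, in the notation of that article. It is equivalent to the equation $u_1+u_2=G(f_1+f_2)$ together with Problem (P) for $u=u_1-u_2$, the form $a/2$ and the load $(f_1-f_2)/2$. Our theorems give the following conclusions.

1. If $j$ is admissible and homogeneous and the loads are bounded, then (27) has a solution, whatever the growth of $j$ (Theorem 3).
2. For some smooth and restoring $j(x,\xi)$ and some smooth loads, (27) has no solution (Theorem 1).
3. For some homogeneous, smooth and restoring $j$ and some loads in $V^*$, (27) has no solution (Theorem 2).

In particular, the directional growth condition (4) cannot be deleted from the existence theorem of [16].
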